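# Input-to-state stability of nonlinear impulsive systems with non-coercive Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dwell-time theorem of Dashkovskiy and Mironchenko derives input-to-state stability (ISS) of an impulsive system from a coercive Lyapunov function whose value after a jump is bounded in terms of its value before the jump. We remove both requirements for systems in Banach spaces with a stabilizing flow and a jump map that is bounded on bounded sets and continuous at the origin. The decay and the jumps of the Lyapunov function are estimated with the help of a second, coercive function, which only has to obey a growth bound. We prove uniform ISS over sequences with given minimum and average dwell times whenever the rates admit no "cycle" with slightly smaller dwell times. Conversely, under a regularity assumption on the rates, every cycle gives a planar system with a nonzero periodic solution. This yields explicit dwell-time thresholds that are optimal for such rates. The results cover a polynomial planar system for which no Lyapunov function of the earlier type works with any dwell time.

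## 1. Introduction

Many processes evolve continuously and are reset at prescribed moments. They are modelled by impulsive systems [14]. Their robustness with respect to inputs is usually expressed by input-to-state stability (ISS), a notion due to Sontag [15]. If the flow is stabilizing and the jumps are not, the jumps have to be sufficiently rare. Restrictions of this kind are known as dwell-time conditions.

Hespanha, Liberzon and Teel [8] treated exponential ISS-Lyapunov functions under an average dwell-time (ADT) condition. Dashkovskiy and Mironchenko [3] allowed nonlinear rates and Banach state spaces. Their function $V$ is coercive. Whenever it dominates the input, it satisfies $\dot V\le-\varphi_0(V)$ along the flow and $V^+\le\alpha_0(V)$ at jumps. Their main theorem [3, Theorem 1] gives ISS for each impulse time sequence with gaps at least $\theta$, provided that

$$
\sup_{a>0}\int_a^{\alpha_0(a)}\frac{ds}{\varphi_0(s)}<\theta. \tag{1.1}
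$$

In finite dimensions, Mancilla-Aguilar and Haimovich [11] made this conclusion uniform, and Feketa and Bajcinca [6] replaced the fixed dwell time by an average one. The strongest result in this line known to us is [12, Theorem 4.1]. For time-invariant data it derives uniform ISS from (1.1) when the impulse frequency is eventually uniformly bounded by $1/\theta$.

These ISS results use one function both to bound the state and to control its own jumps. In infinite dimensions this is a serious restriction. Natural Lyapunov functions are often not coercive [5], and even a bounded linear jump may increase such a function by an unbounded factor.

Non-coercive ISS-Lyapunov functions for systems without impulses were studied in [13, 9]. For linear impulsive systems without inputs, Briat, Ferrante and Prieur [2] characterize exponential stability by non-coercive functionals, which depend on a timer in the dwell-time case. Time-dependent coercive functions are constructed in [1], and [4] uses coercive functions for systems whose flow and jumps may both be unstable. We know of no counterpart of (1.1) for non-coercive functions.

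Our aim is to find this counterpart and to show that it is optimal. We work with a pair $V\le W$, where $V$ decays along the flow but need not be coercive, while $W$ is coercive but may grow at a bounded rate. The value of $V$ after a jump may depend on both functions. The jump map is always assumed to be bounded on bounded sets and continuous at the origin.

First we prove that the absence of certain cycles, defined by the rates alone, implies uniform ISS under combined minimum and average dwell times (Theorem 1). For regular rates, in the sense of Section 3.1, every cycle produces a planar counterexample (Theorem 2). For such rates the two theorems determine, up to its boundary, the set of dwell times for which ISS is guaranteed.

Next we compute a threshold $\theta^*$ for the fixed dwell time, which is optimal for regular rates. It is also an ADT threshold if the jumps of $V$ are controlled by $V$ alone (Theorem 3), or if the jump estimate holds for $W$ as well (Theorem 4). In general no ADT condition suffices, and for exponential rates we find the exact trade-off between minimum and average dwell time (Theorem 5).

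For $W=V$ we recover [3, Theorem 1] and the time-invariant ISS statement of [12] quoted above. The extension is strict: in Example 1 every dwell time greater than $1$ is admissible, although no Lyapunov function in the sense of [3] satisfies (1.1) for any $\theta$.

Section 2 fixes the notation. Section 3 contains the theorems and their proofs. Section 4 compares them with the coercive theory, and Section 5 lists open questions.

## 2. Preliminaries

Let $X$ and $U$ be Banach spaces. Let $U_c$ be the space of bounded, piecewise continuous, right-continuous functions $\mathbb R_+\to U$ with the supremum norm. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. An impulse time sequence is a set $T\subset(0,\infty)$ without finite accumulation points. We consider

$$
\begin{cases}
\dot x(t)=Ax(t)+f(x(t),u(t)), & t\notin T,\\
x(t)=g(x^-(t),u^-(t)), & t\in T,
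\end{cases} \tag{2.1}
$$

where $A$ generates a $C_0$-semigroup and $f(0,0)=g(0,0)=0$. A trajectory starting at $t_0$ jumps at the points of $T\cap(t_0,\infty)$.

We assume that the first equation has a unique mild solution $\phi_c(t,x,u)$, $t\ge0$, for all $x\in X$ and $u\in U_c$. We also assume that **$g$ is bounded on bounded sets and continuous at $(0,0)$**. For continuous $V:X\to\mathbb R_+$ put

$$
\dot V_u(x)=\limsup_{t\to+0}\frac{V(\phi_c(t,x,u))-V(x)}{t}.
$$

**Definition 1.** System (2.1) is *uniformly ISS* over a set $\mathcal S$ of sequences if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\gamma(\|u\|)
$$

for all $T\in\mathcal S$, all $t\ge t_0\ge0$, all initial states $x(t_0)$ and all $u\in U_c$.

Let $N(t,s)$ be the number of points of $T$ in $(s,t]$. For $0\le\theta\le\tau$, $\tau>0$ and an integer $N_0\ge1$, let $\mathcal S[\theta,\tau,N_0]$ consist of the sequences whose consecutive points are at least $\theta$ apart and which satisfy

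$$
N(t,s)\le N_0+\frac{t-s}{\tau},\qquad t\ge s\ge0. \tag{2.2}
$$

Thus $S_\theta:=\mathcal S[\theta,\theta,1]$ is the fixed dwell-time class, and $\mathcal S[0,\tau,N_0]$ is the ADT class.

**Definition 2** (see [3]). A continuous $V:X\to\mathbb R_+$ is *coercive* if $\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ for some $\psi_1,\psi_2\in\mathcal K_\infty$. We call it a *classical ISS-Lyapunov function* if, in addition, there are $\chi\in\mathcal K_\infty$ and continuous positive definite $\varphi_0,\alpha_0$ such that $V(x)\ge\chi(\|\xi\|)$ implies

$$
\dot V_u(x)\le-\varphi_0(V(x))\ \text{ whenever }u(0)=\xi,\qquad V(g(x,\xi))\le\alpha_0(V(x)).
$$

**Remark 1.** Our assumption on $g$ is not stated in [3, Theorem 1], but some such assumption is needed there as well; compare [11, Assumption 1]. Take $\dot x=-x$, with $g(x,\xi)=1$ for $|x|<|\xi|$ and $g(x,\xi)=x$ otherwise. Then $|x|$ is a classical ISS-Lyapunov function with $\alpha_0=\mathrm{id}$. Yet for infinite $T$, every nonzero constant input returns the state to $1$ infinitely often.

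## 3. Non-coercive Lyapunov ISS theory for an impulsive system

Let $D=\{(v,w):0\le v\le w\}$ and $D_+=\{(v,w)\in D:v>0\}$. By *rates* we mean three continuous functions with the following properties.

- The function $\varphi:D\to\mathbb R_+$ vanishes exactly at the origin and is nondecreasing in $w$. Moreover, $\min_{0\le v\le R}\varphi(v,w)\to\infty$ as $w\to\infty$, for every $R>0$.
- The function $\omega:\mathbb R_+^2\to\mathbb R_+$ is nondecreasing in its first argument, $\omega(t,\cdot)\in\mathcal K_\infty$, and $\omega(t,w)\ge w$.
- The function $\alpha:D\to\mathbb R_+$ is positive on $D_+$.

**Definition 3.** Continuous functions $V,W:X\to\mathbb R_+$ form an *ISS-Lyapunov pair* with rates $(\varphi,\omega,\alpha)$ if $W$ is coercive, $V\le W$, and there is $\chi\in\mathcal K_\infty$ such that for all $x\in X$, $u\in U_c$, $\xi\in U$ and $t\ge0$

$$
W(x)\ge\chi(\|u\|)\ \Rightarrow\ \dot V_u(x)\le-\varphi(V(x),W(x)), \tag{3.1}
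$$

$$
W(\phi_c(t,x,u))\le\omega\big(t,\max\{W(x),\chi(\|u\|)\}\big), \tag{3.2}
$$

$$
W(x)\ge\chi(\|\xi\|)\ \Rightarrow\ V(g(x,\xi))\le\alpha(V(x),W(x)). \tag{3.3}
$$

Taking $u=0$ in (3.1) shows that $V(x)>0$ for $x\ne0$. By the assumption on $g$, there is $\kappa\in\mathcal K_\infty$ with $\kappa\ge\mathrm{id}$ and

$$
W(g(x,\xi))\le\kappa\big(\max\{W(x),\chi(\|\xi\|)\}\big). \tag{3.4}
$$

Definition 3 covers both the classical functions and the non-coercive functions of [13, 9].

**Proposition 1.**

(a) *If $V$ is a classical ISS-Lyapunov function, then $(V,V)$ is an ISS-Lyapunov pair with*

$$
\varphi(v,w)=\varphi_0(v)+w-v,\qquad \omega(t,w)=w,\qquad \alpha(v,w)=\alpha_0(v).
$$

(b) *Let $V$ be continuous, with $0\le V(x)\le\psi(\|x\|)$ and $\dot V_u(x)\le-\eta(\|x\|)+\sigma(\|u\|)$, where $\psi,\eta\in\mathcal K_\infty$ and $\sigma\in\mathcal K$. Suppose that for each $h>0$ the quantity*

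$$
\sup\{\|\phi_c(t,x,u)\|:\ t\le h,\ \|x\|\le R,\ \|u\|\le R\}
$$

*is finite for all $R$ and tends to $0$ as $R\to0$. Then $V$ and $W=\psi(\|\cdot\|)$ form an ISS-Lyapunov pair.*

*Proof.* In (a) only (3.2) needs comment. It holds because $V$ cannot increase along the flow while it exceeds $\chi(\|u\|)$.

In (b) take $\chi(s)=\psi(\eta^{-1}(2\sigma(s)+s))$, $\varphi(v,w)=\frac12\eta(\psi^{-1}(w))$ and $\alpha(v,w)=\kappa(w)$. By hypothesis there are $\mathcal K_\infty$-functions $\mathrm{id}\le\omega_0\le\omega_1\le\cdots$ such that (3.2) holds for $t\le k+1$ with $\omega_k$ in place of $\omega(t,\cdot)$. Put $\omega(k,\cdot)=\omega_k$ and interpolate linearly in $t$. ∎

The dwell-time condition comes from looking backwards from a jump. If $W$ is large just before the jump, then by (3.2) it has been large for some time. By (3.1), $V$ has lost a definite amount during that time.

To quantify this, fix $z=(v,w)\in D_+$ and put $r(s,w)=\omega(s,\cdot)^{-1}(w)$. This function is positive, continuous and nonincreasing in $s$, and $r(s,w)\le w$. Let $m(\cdot,z)$ be the minimal solution of

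$$
m'(s)=\varphi\big(m(s),\max\{m(s),r(s,w)\}\big),\qquad m(0)=v. \tag{3.5}
$$

Since $m'\ge\varphi(m,m)>0$, this solution increases strictly to $\infty$ on its maximal interval of existence. Beyond that interval we set $m=\infty$. We also put

$$
\bar m(s,z)=\max\{m(s,z),r(s,w)\},\qquad F(q)=\int_1^q\frac{ds}{\varphi(s,s)}\quad(q>0).
$$

The increasing function $F$ is the change of scale used in [14, 3].

**Definition 4.** For real $\theta$ and $\tau$, a *$(\theta,\tau)$-cycle* consists of $n\ge1$ points $z_1,\dots,z_n\in D_+$ and numbers $s_1,\dots,s_n>0$ such that, with $z_0:=z_n$,

$$
m(s_i,z_i)<\alpha(z_{i-1}),\quad s_i\ge\theta\quad(i=1,\dots,n),\qquad \sum_{i=1}^n s_i\ge n\tau.
$$

Given a pair and a trajectory of (2.1), write $z(t)=(v(t),w(t))=(V(x(t)),W(x(t)))$. A *segment* is the restriction of $z(\cdot)$ to a compact interval on which $\inf w>\chi(\|u\|)$. The values and left limits of a segment lie in $D_+$. Integrating the Dini inequality (3.1) and using (3.2), we see that on a segment

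$$
v(t)-v(s)\le-\int_s^t\varphi(z(t'))\,dt',\qquad w(t)\le\omega(t-s,w(s)) \tag{3.6}
$$

whenever $s\le t$ and $(s,t]\cap T=\emptyset$. At the jumps of a segment,

$$
v(t)\le\alpha(z^-(t)),\qquad w(t)\le\kappa(w^-(t)). \tag{3.7}
$$

**Lemma 1.** *Let $z\in D_+$. On the interval where $m(\cdot,z)$ is finite:*

(i) *$F(m(s,z))-s$ is nondecreasing in $s$;*

(ii) *$F(m(s,z))-s\le F(\bar m(s',z))-s'$ for all $s,s'$.*

*Furthermore:*

(iii) *if $a<t$ lie in the interval of a segment and $(a,t)\cap T=\emptyset$, then*

$$
m(t-a,z^-(t))\le v(a),\qquad \bar m(t-a,z^-(t))\le w(a).
$$

*Proof.* We have $(F\circ m)'=\varphi(m,\bar m)/\varphi(m,m)\ge1$, with equality wherever $m\ge r$. This proves (i), and also (ii) for $s\le s'$.

Let $s>s'$ and $q=\bar m(s')$. If $m(s)\le q$, then (ii) is clear. Otherwise $m(s'')=q$ for some $s''\in[s',s)$. On $[s'',s]$ we have $m\ge q\ge r$, because $r$ is nonincreasing. Hence $F(m(s))=F(q)+s-s''\le F(q)+s-s'$.

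For (iii), let $(\hat v,\hat w)(s)=z(t-s)$ for $0<s\le t-a$, and $(\hat v,\hat w)(0)=z^-(t)$. The second inequality in (3.6), together with $V\le W$, gives

$$
\hat w(s)\ge\max\{\hat v(s),r(s,\hat w(0))\}.
$$

By the first inequality in (3.6) and the monotonicity of $\varphi$, the lower right Dini derivative of $\hat v$ is at least $\varphi(\hat v,\max\{\hat v,r(s,\hat w(0))\})$. A continuous supersolution of a scalar equation with continuous right-hand side dominates the minimal solution [7, Section III.4]. Thus $m(s,z^-(t))\le\hat v(s)$ as long as $m$ exists. In particular, $m$ exists on all of $[0,t-a]$, and both claims follow. ∎

Fix a class $\mathcal S[\theta,\tau,N_0]$ and put $d=\max\{\theta,\tau/2\}$. Call a time $a$ *quiet* if $(a,a+d)\cap T=\emptyset$.

The next lemma turns a decrease observed at jumps into ISS. Step 3 of its proof adapts Datko's argument [5], which also underlies [9, 2]. Step 5 is the reduction used in [11, Theorem 3.1].

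**Lemma 2.** *Let $(V,W)$ be an ISS-Lyapunov pair, and let $y$ denote a fixed one of the components $v,w$. Suppose there are $L,\delta_0>0$ such that, for all $T\in\mathcal S[\theta,\tau,N_0]$ and on every segment,*

$$
F(y(t))\le F(y(a))-\delta_0\qquad\text{if $a$ is quiet, } t\in T,\ t\ge a+L. \tag{3.8}
$$

*Then (2.1) is uniformly ISS over $\mathcal S[\theta,\tau,N_0]$.*

*Proof.* In Steps 1–4 we consider a segment on $[t_0,\bar t\,]$. All bounds will be independent of the segment and of $T$.

*Step 1: consequences of (2.2).* For $h>0$, let $B_h\in\mathcal K_\infty$ be the $(\lfloor N_0+h/\tau\rfloor+1)$-fold iterate of $\kappa\circ\omega(h,\cdot)$. By (3.6) and (3.7),

$$
w(t)\le B_h(w(s))\qquad\text{if } 0\le t-s\le h. \tag{3.9}
$$

Put $L_1=(N_0+1)\tau$. We claim that every interval $[t,t+L_1]$ contains a quiet time. If $d=\theta$, then either $t$ is quiet or $(t,t+\theta)$ contains an impulse time, and every impulse time is quiet. If $d=\tau/2$, at most $2N_0+1$ impulses divide the interval into pieces. One of the pieces has length at least $\tau/2$, and its left endpoint is quiet.

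*Step 2: a bound for $v$.* We show that

$$
v(t)\le R_1:=B_{L_1+L}(w(t_0)),\qquad t\in[t_0,\bar t\,].
$$

For $t\le t_0+L_1+L$ this follows from (3.9). For larger $t$, choose a quiet $a\in[t_0,t_0+L_1]$. If $[a+L,t]$ contains no impulse, then $v(t)\le v(a+L)\le R_1$. Otherwise let $t'$ be the last impulse in that interval. By (3.8),

$$
v(t)\le v(t')\le y(t')\le y(a)\le w(a)\le R_1.
$$

*Step 3: a bound for $w$.* Define

$$
\rho(R)=\sup\{w:\ (v,w)\in D,\ v\le R,\ \varphi(v,w)\le R/d\}.
$$

This function is nondecreasing, and it is finite by the growth condition on $\varphi$. Since $\varphi$ vanishes only at the origin, compactness gives $\rho(R)\to0$ as $R\to0$.

Let $t\ge t_0+L_1+d$ and choose a quiet $a\in[t-L_1-d,t-d]$. By (3.6),

$$
\int_a^{a+d}\varphi(z(s))\,ds\le v(a)\le R_1.
$$

Hence $w(s)\le\rho(R_1)$ for some $s\in[a,a+d)$. Apply (3.9) from this time $s$, and for smaller $t$ apply it from $t_0$. We obtain $w(t)\le\sigma(w(t_0))$, where

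$$
\sigma(R)=B_{L_1+d}\big(\max\{R,\rho(B_{L_1+L}(R))\}\big).
$$

The function $\sigma$ is nondecreasing and tends to $0$ at $0$. A restriction of a segment is again a segment, so

$$
w(t)\le\sigma(w(s)),\qquad t_0\le s\le t\le\bar t. \tag{3.10}
$$

*Step 4: attractivity.* Suppose that $0<\varepsilon\le w\le R$ on the whole segment. Let $c>0$ be the minimum of $\varphi$ on $\{(v,w)\in D:\varepsilon\le w\le R\}$. By (3.6), every subinterval without impulses has length at most $R/c$. Also, $y(a)\ge v(a)\ge cd$ at every quiet time $a\le\bar t-d$.

Every subinterval $[t,t+L_2]$ with $L_2=R/c+1+L_1$ contains a quiet impulse time. Indeed, there is an impulse in $[t,t+R/c+1]$ and a quiet time $a\in[t+R/c+1,t+L_2]$, and the last impulse not later than $a$ is quiet.

We can therefore choose quiet impulse times $a_0<a_1<\cdots$ with $a_0\le t_0+L_2$ and $L\le a_{j+1}-a_j\le L+L_2$, for as long as the segment permits. If $a_j\le\bar t-d$, then (3.8) gives

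$$
F(cd)\le F(y(a_j))\le F(R)-j\delta_0.
$$

Thus $\bar t-t_0$ is bounded in terms of $\varepsilon$ and $R$.

Together with (3.10), this gives uniform stability and uniform global attractivity of the family of all segments. The standard construction of a $\mathcal{KL}$-bound from these two properties (see the proof of [10, Proposition 2.5]) yields $\beta_0\in\mathcal{KL}$ such that, on every segment,

$$
w(t)\le\beta_0(w(t_0),t-t_0). \tag{3.11}
$$

We may assume that $\beta_0(\cdot,0)\ge\mathrm{id}$.

*Step 5: inputs.* Consider any trajectory on $[t_0,t]$ and any $b>\chi(\|u\|)$. Suppose that $w(t)\ge b$. If $w\ge b$ on all of $[t_0,t]$, then (3.11) applies.

Otherwise let $t'=\sup\{s\in[t_0,t]:w(s)<b\}$. By right-continuity, $w\ge b$ on $[t',t]$. Hence $t'>t_0$ and $w^-(t')\le b$, so $w(t')\le\kappa(b)$ by continuity or by (3.4). Now (3.11) applies on $[t',t]$.

In every case, including $w(t)<b$,

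$$
w(t)\le\max\{\beta_0(w(t_0),t-t_0),\ \beta_0(\kappa(b),0)\}.
$$

Let $b\downarrow\chi(\|u\|)$ and use the coercivity of $W$. ∎

We can now prove the main result.

**Theorem 1.** *Let (2.1) have an ISS-Lyapunov pair, and let $0\le\theta\le\tau$, $\tau>0$. Suppose that for some $\delta>0$ its rates admit no $(\theta-\delta,\tau-\delta)$-cycle. Then (2.1) is uniformly ISS over $\mathcal S[\theta,\tau,N_0]$ for every $N_0$.*

*Proof.* Decreasing $\delta$ preserves the hypothesis, so we may assume that $\delta<\tau$. We verify (3.8) with

$$
y=v,\qquad \delta_0=\delta/2,\qquad L=2N_0\tau^2/\delta.
$$

On a segment, let $a$ be quiet and let $t\in T$ satisfy $t\ge a+L$. Denote the impulses in $(a,t]$ by $t_1<\dots<t_n=t$. Put $z_i=z^-(t_i)$, $s_1=t_1-a$, and $s_i=t_i-t_{i-1}$ for $i\ge2$. Lemma 1(iii) and (3.7) give

$$
m(s_1,z_1)\le v(a),\qquad m(s_i,z_i)\le v(t_{i-1})\le\alpha(z_{i-1})\quad(i\ge2).
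$$

Shorten the gaps to

$$
s_1'=s_1-\delta/2,\qquad s_i'=s_i-\tfrac12\min\{s_i,\delta\}\quad(i\ge2).
$$

Since $s_1\ge d$, all $s_i'$ are positive and at least $\theta-\delta$. As $m$ increases strictly, $m(s_i',z_i)<\alpha(z_{i-1})$ for $i\ge2$. By (2.2) and the choice of $L$,

$$
n\Big(\tau-\frac\delta2\Big)\le N_0\tau+(t-a)\Big(1-\frac{\delta}{2\tau}\Big)\le t-a.
$$

Therefore $\sum_i s_i'\ge t-a-n\delta/2\ge n(\tau-\delta)$.

If (3.8) failed, Lemma 1(i) would give

$$
F(m(s_1',z_1))\le F(v(a))-\delta/2<F(v(t))\le F(\alpha(z_n)).
$$

The points $z_i$ and the numbers $s_i'$ would then form a $(\theta-\delta,\tau-\delta)$-cycle, contrary to the hypothesis. Hence (3.8) holds, and Lemma 2 completes the proof. ∎

### 3.1. Tightness of the cycle condition

We call the rates *regular* if $\varphi$ is locally Lipschitz on $D_+$ and $\omega(\cdot,w)$ is the solution of $\dot y=\ell(y)$, $y(0)=w$, for a locally Lipschitz function $\ell:\mathbb R_+\to\mathbb R_+$.

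**Theorem 2.** *Let $0\le\theta\le\tau$, $\tau>0$, and suppose that regular rates admit a $(\theta,\tau)$-cycle with $n$ points. Then there is a system (2.1) on $\mathbb R^2$, independent of the input, that has an ISS-Lyapunov pair with these rates and a nonzero periodic solution for some $T\in\mathcal S[\theta,\tau,n]$. In particular, it is not ISS for this $T$. The map $g$ is smooth, and $f$ is continuous and smooth away from the origin.*

*Proof.* *Step 1: smooth arcs with strict inequalities.* Fix $i$ and abbreviate $m=m(\cdot,z_i)$ and $\bar m=\bar m(\cdot,z_i)$. Both functions are Lipschitz on an interval slightly longer than $[0,s_i]$. We have $m'=\varphi(m,\bar m)$. Since $r'=-\ell(r)$ and $m'>0$, we also have $\bar m'\ge-\ell(\bar m)$ almost everywhere.

Let $\Lambda$ be a Lipschitz constant for $\varphi$ (in the sum norm) and for $\ell$ near the values taken by $(m,\bar m)$. Put $K=3\Lambda+1$ and

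$$
P(s)=m(s)+\varepsilon e^{Ks},\qquad Q(s)=\bar m(s)+2\varepsilon e^{Ks}.
$$

For small $\varepsilon>0$ we have, almost everywhere,

$$
Q-P\ge\varepsilon,\qquad P'\ge\varphi(P,Q)+\varepsilon,\qquad Q'\ge-\ell(Q)+\varepsilon.
$$

Average $P$ and $Q$ over a short interval to the right of $s$ against a smooth kernel. By uniform continuity, the three inequalities persist with $\varepsilon/2$ in place of $\varepsilon$. Reversing time, we obtain functions $p_i,q_i$, smooth near $[0,s_i]$, such that

$$
0<p_i<q_i,\qquad \dot p_i<-\varphi(p_i,q_i),\qquad \dot q_i<\ell(q_i). \tag{3.12}
$$

The point $(p_i,q_i)(0)$ can be made arbitrarily close to $(m,\bar m)(s_i)$, and $(p_i,q_i)(s_i)$ arbitrarily close to $z_i$. The cycle inequalities are strict and $\alpha$ is continuous. We may therefore assume, with indices modulo $n$, that

$$
p_{i+1}(0)<\alpha(p_i(s_i),q_i(s_i)). \tag{3.13}
$$

*Step 2: the pair.* Use polar coordinates $(\varrho,\vartheta)$. Choose $\nu>0$ and angles $a_i$ such that the intervals $[a_i,a_i+\nu s_i]$ are disjoint subsets of $(0,2\pi)$. For $t\in[0,s_i]$, let $\Gamma_i(t)$ be the point with radius $q_i(t)$ and angle $a_i+\nu t$.

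Choose a smooth function $h$ on the circle, with values in $(0,1]$, such that $h(a_i+\nu t)=p_i(t)/q_i(t)$ for $t\in[0,s_i]$. Set

$$
W=\varrho,\qquad V=\varrho\,h(\vartheta).
$$

Then $(V,W)=(p_i,q_i)$ along $\Gamma_i$.

*Step 3: the flow.* Near the arc $\Gamma_i$, define a smooth vector field $f_1$ by

$$
\dot\vartheta=\nu,\qquad \dot\varrho=\dot q_i\big((\vartheta-a_i)/\nu\big).
$$

Each $\Gamma_i$ is a trajectory of $f_1$. By (3.12) and continuity, the inequalities

$$
\nabla V\cdot f\le-\varphi(V,W),\qquad \nabla W\cdot f\le\ell(W) \tag{3.14}
$$

hold for $f=f_1$ on an open neighbourhood $O\subset\mathbb R^2\setminus\{0\}$ of the arcs.

Choose a continuous $k:\mathbb R_+\to\mathbb R_+$, smooth on $(0,\infty)$, with $k(0)=0$ and

$$
k(\varrho)\min h\ge\max_{0\le v\le\varrho}\varphi(v,\varrho).
$$

The radial field $f_0(x)=-k(|x|)x/|x|$, $f_0(0)=0$, satisfies (3.14) for all $x\ne0$. Take a smooth $\zeta:\mathbb R^2\to[0,1]$ that has compact support in $O$ and equals $1$ on the arcs. Put $A=0$ and $f=\zeta f_1+(1-\zeta)f_0$.

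By convexity, $f$ satisfies (3.14) for all $x\ne0$. Near the origin and outside a large ball, $|x|$ does not increase along solutions. Hence forward solutions are unique and global, and (3.14) gives (3.1) and (3.2).

*Step 4: the jumps.* By (3.13), the points $\Gamma_i(s_i)$ have disjoint neighbourhoods, not containing $0$, on which

$$
V(\Gamma_{i+1}(0))<\alpha(V(x),W(x)).
$$

Take smooth functions $\zeta_i:\mathbb R^2\to[0,1]$, compactly supported in these neighbourhoods, with $\zeta_i(\Gamma_i(s_i))=1$. Define

$$
g(x)=\sum_{i=1}^n\zeta_i(x)\,\Gamma_{i+1}(0).
$$

Since $V$ is positively homogeneous, (3.3) holds.

Let the gaps of $T$ repeat $s_1,\dots,s_n$ periodically, starting from time $0$. The solution with $x(0)=\Gamma_1(0)$ runs through the arcs periodically. Each period contains $n$ impulses and has length at least $n\tau$, so $T\in\mathcal S[\theta,\tau,n]$. ∎

### 3.2. Explicit dwell-time conditions

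Define

$$
\Theta(z)=\min\{s\ge0:\ m(s,z)\ge\alpha(z)\},\qquad \theta^*=\sup_{z\in D_+}\Theta(z)\in[0,\infty],
$$

and, for $\theta\ge0$,

$$
\tau^*(\theta)=\theta+\sup_{z}\int_{m(\theta,z)}^{\alpha(z)}\frac{ds}{\varphi(s,s)}.
$$

The last supremum is taken over those $z\in D_+$ for which $m(\theta,z)<\infty$, with $\sup\emptyset=-\infty$.

**Theorem 3.** *Let (2.1) have an ISS-Lyapunov pair, and let $N_0$ be arbitrary.*

(a) *The system is uniformly ISS over $S_\theta$ for every $\theta>\theta^*$.*

(b) *It is uniformly ISS over $\mathcal S[\theta,\tau,N_0]$ if $\tau>\tau^*(\theta')$ for some $\theta'\in[0,\theta)\cup\{0\}$.*

(c) *Suppose that $\alpha(v,w)=\alpha_0(v)$. Then*

$$
\theta^*=\max\Big\{0,\ \sup_{a>0}\int_a^{\alpha_0(a)}\frac{ds}{\varphi(s,s)}\Big\},
$$

*and the system is uniformly ISS over $\mathcal S[0,\tau,N_0]$ for every $\tau>\theta^*$.*

*For regular rates, the threshold in (a) and (c) is optimal. Namely, for each $\theta\in(0,\theta^*)$ there is a planar system that has a pair with these rates and is not ISS for $T=\{\theta,2\theta,\dots\}$.*

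*Proof.* Consider a cycle with all $s_i\ge\theta'$. By Lemma 1(i),

$$
F(\alpha(z_{i-1}))>F(m(s_i,z_i))\ge F(m(\theta',z_i))+s_i-\theta'\ge F(\alpha(z_i))+s_i-\tau^*(\theta').
$$

Summing over $i$ gives $\sum_i s_i<n\tau^*(\theta')$. Under the hypothesis of (b), there is therefore no $(\theta-\delta,\tau-\delta)$-cycle for small $\delta$, and Theorem 1 applies.

If $\theta^*<\infty$, then $\alpha(z)\le m(\theta^*,z)$ for all $z$, so $\tau^*(\theta^*)\le\theta^*$. Thus (a) follows from (b) with $\theta'=\theta^*$ and $\tau=\theta$.

In (c), $\tau^*(0)$ equals the supremum in the displayed formula. We have $F(m(s,z))\ge F(v)+s$, with equality when $v=w$. Hence $\theta^*=\max\{0,\tau^*(0)\}$, and (b) applies with $\theta'=0$.

Finally, if $0<\theta<\theta^*$, then $m(\theta,z)<\alpha(z)$ for some $z$. This is a $(\theta,\theta)$-cycle with one point, and the construction in Theorem 2 gives the counterexample. ∎

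**Remark 2.** The threshold in (c) does not involve $\omega$. So when $V$ controls its own jumps, dropping coercivity costs nothing in the dwell time.

With Proposition 1(a), part (c) contains [3, Theorem 1] under our standing assumptions. It also contains the statement from [12] quoted in the introduction. Indeed, for each $\tau<\theta$, every family considered there lies in some $\mathcal S[0,\tau,N_0]$, by [12, Lemma 3.6(ii)].

There is a second case in which the average and fixed dwell-time thresholds agree.

**Theorem 4.** *Let (2.1) have an ISS-Lyapunov pair for which (3.3) holds with $W(g(x,\xi))$ in place of $V(g(x,\xi))$. Then (2.1) is uniformly ISS over $\mathcal S[0,\tau,N_0]$ for all $\tau>\theta^*$ and all $N_0$.*

*If the rates are regular and $\alpha(v,w)>w$ on $D_+$, then $\theta^*$ is optimal within this smaller class of systems, even for equally spaced impulses.*

*Proof.* On a segment, let $t_1<\dots<t_n=t$ be the impulses in $(a,t]$. Put $t_0=a$, $s_i=t_i-t_{i-1}$ and $z_i=z^-(t_i)$. We have $w(t_i)\le\alpha(z_i)\le m(\Theta(z_i),z_i)<\infty$. Parts (ii) and (iii) of Lemma 1 give

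$$
F(w(t_i))\le F(\bar m(s_i,z_i))+\Theta(z_i)-s_i\le F(w(t_{i-1}))+\theta^*-s_i.
$$

Summing and using (2.2), we get

$$
F(w(t))\le F(w(a))+N_0\theta^*-\Big(1-\frac{\theta^*}{\tau}\Big)(t-a).
$$

Hence (3.8) holds with $y=w$, $\delta_0=1$ and $L$ large, and Lemma 2 applies.

For optimality, let $0<\theta<\theta^*$ and choose $z=(v,w)$ with $m(\theta,z)<\alpha(z)$. Since $r(\theta,w)\le w<\alpha(z)$, we also have $\bar m(\theta,z)<\alpha(z)$. In the proof of Theorem 2 we can then require (3.13) with $q_1(0)$ on the left. Step 4 of that proof, with $W(\Gamma_1(0))$ in place of $V(\Gamma_1(0))$, yields $W(g(x))\le\alpha(V(x),W(x))$. ∎

**Remark 3.** For rates that depend only on $w$, the threshold is given by quadratures. Let $\varphi(v,w)=\eta(w)$ with $\eta\in\mathcal K_\infty$, and let $\alpha(v,w)=\alpha_1(w)\ge w$. Let $\omega$ be generated as in Section 3.1 by a positive definite $\ell$. Then

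$$
\theta^*=\sup_{w>0}\left\{\int_{b(w)}^{w}\frac{ds}{\ell(s)}+\int_{b(w)}^{\alpha_1(w)}\frac{ds}{\eta(s)}\right\},
$$

where $b(w)\in(0,w)$ is the unique solution of $b=\int_b^w\frac{\eta(s)}{\ell(s)}\,ds$.

Indeed, $m=v+\int_r^w\eta/\ell$ as long as $m\le r$. So $m$ meets $r$ at the level $b$ that solves $b=v+\int_b^w\eta/\ell$, and it does so at time $\int_b^w1/\ell$. Afterwards $m'=\eta(m)$. The resulting value of $\Theta(v,w)$ increases to the expression in braces as $v\downarrow0$.

### 3.3. Relation between minimum and average dwell times for exponential rates

Consider the regular rates

$$
\varphi(v,w)=cw,\qquad \omega(t,w)=e^{\lambda t}w,\qquad \alpha(v,w)=\mu w, \tag{3.15}
$$

where $c>0$, $\lambda\ge0$ and $\mu\ge1$. Put $s_*=\lambda^{-1}\ln(1+\lambda/c)$ and

$$
m_0(s)=
\begin{cases}
\dfrac c\lambda\,(1-e^{-\lambda s}), & 0\le s\le s_*,\\[2mm]
\dfrac{c}{c+\lambda}\,e^{c(s-s_*)}, & s\ge s_*.
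\end{cases}
$$

For $\lambda=0$, these formulas and those below are understood as limits.

**Theorem 5.** *For the rates (3.15),*

$$
\theta^*=\frac{\ln\mu}{c}+\Big(\frac1c+\frac1\lambda\Big)\ln\Big(1+\frac\lambda c\Big),\qquad
\tau^*(\theta)=\theta+\frac1c\ln\frac{\mu}{m_0(\theta)}\quad(\theta>0).
$$

*Let $0<\theta\le\tau$. If $\tau>\tau^*(\theta)$, then every system with such a pair is uniformly ISS over $\mathcal S[\theta,\tau,N_0]$ for all $N_0$. If $\tau<\tau^*(\theta)$, this fails for some planar system and some $N_0$.*

*Proof.* By homogeneity it suffices to consider $z=(v,1)$. Equation (3.5) becomes $m'=c\max\{m,e^{-\lambda s}\}$. As $v\downarrow0$, its solution decreases to the solution with initial value $0$, which is $m_0$. This gives the formula for $\tau^*$, and solving $m_0(\theta^*)=\mu$ gives the formula for $\theta^*$. Since $\tau^*$ is continuous on $(0,\infty)$, sufficiency follows from Theorem 3(b).

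Now let $\tau<\tau^*(\theta)$. Choose $z=(v,1)\in D_+$ and $k$ such that

$$
e^{c(\tau-\theta)}<k<\mu/m(\theta,z).
$$

Put $z_i=k^iz$ for $i=1,\dots,n$. Let $s_1=\theta+n(\tau-\theta)$ and $s_i=\theta$ for $i\ge2$, so that $\sum_i s_i=n\tau$. For $i\ge2$,

$$
m(s_i,z_i)=k^im(\theta,z)<\mu k^{i-1}=\alpha(z_{i-1}).
$$

Lemma 1(ii) with $s'=0$ gives $m(s,z)\le e^{cs}$. Hence, for large $n$,

$$
m(s_1,z_1)\le ke^{c\theta}e^{cn(\tau-\theta)}<\mu k^n=\alpha(z_n).
$$

We have found a $(\theta,\tau)$-cycle, and Theorem 2 applies. ∎

The term $(\ln\mu)/c$ in $\theta^*$ is the threshold of [8, 3] for $V=W$. The second term is the exact price of having no lower bound for $V$.

Moreover, $\tau^*(\theta)\to\infty$ as $\theta\to0$. So no ADT condition alone guarantees ISS for the rates (3.15), and the additional hypotheses in Theorems 3(c) and 4 cannot simply be omitted.

## 4. Relation between coercive and non-coercive conditions

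We now show that the conclusions above cannot be obtained by applying (1.1) to a better classical function. Write $G=g(\cdot,0)$.

**Proposition 2.** *If a classical ISS-Lyapunov function $\tilde V$ satisfies (1.1), then*

$$
\tilde V\big(G^n(\phi_c(n\theta,x,0))\big)\le\tilde V(x)\qquad\text{for all }x\in X,\ n\ge1.
$$

*Proof.* If one of the intermediate states is zero, so is the final one. Otherwise consider $\int_1^{\tilde V}ds/\varphi_0(s)$. It falls by at least $n\theta$ during the flow, and it rises by at most $\theta$ under each application of $G$. ∎

**Example 1.** Let $X=U=\mathbb R^2$ with the sum norm, and consider

$$
\dot x_1=-x_1+u_1,\qquad \dot x_2=-x_2-x_2^3+u_2,\qquad g(x)=\big(x_2,\ x_1+\tfrac13x_1^3\big).
$$

Take

$$
W=|x_1|+|x_2|,\qquad V=|x_1|+\arctan|x_2|.
$$

Both $\dot V_u$ and $\dot W_u$ are at most $-W+\|u\|$. The derivative of $\arctan(s+s^3/3)$ is at most $1$, so $V(g(x))\le W(x)$. With $\chi(s)=s/\varepsilon$, where $0<\varepsilon<1$, we obtain the rates (3.15) with $c=1-\varepsilon$, $\lambda=0$ and $\mu=1$.

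Since $\varepsilon$ is arbitrary, the system is uniformly ISS over $S_\theta$ for every $\theta>1$. By Theorem 5, it is also uniformly ISS over $\mathcal S[\theta,\tau,N_0]$ whenever $0<\theta\le1$ and $\tau>\theta-\ln\theta$.

On the other hand, for any $\theta>0$ the map $G^2\circ\phi_c(2\theta,\cdot,0)$ sends $(a,0)$ to

$$
\big(e^{-2\theta}a+\tfrac13e^{-6\theta}a^3,\ 0\big).
$$

For large $a$ its orbits are unbounded. By Proposition 2 and coercivity, no classical ISS-Lyapunov function satisfies (1.1), whatever the value of $\theta$.

**Example 2.** Let $X=U$ be the space of real, $2\pi$-periodic, square integrable functions with mean zero. In terms of Fourier coefficients, $\|x\|^2=\sum_{k\ne0}|x_k|^2$. For an integer $M\ge2$, consider the heat equation with jumps that amplify and mix:

$$
\partial_tx=\partial_y^2x+u,\qquad g(x)(y)=M\,x(My).
$$

Take $W=\|x\|^2$ and $V=\sum_{k\ne0}k^{-2}|x_k|^2$. The non-coercive function $V$ is the square of a standard mixing norm [16].

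From $\dot x_k=-k^2x_k+u_k$ we obtain

$$
\dot V_u(x)\le-2\|x\|^2+2\|x\|\,\|u\|,\qquad \|\phi_c(t,x,u)\|\le\max\{\|x\|,\|u\|\}.
$$

Also $V(g(x))=V(x)$. So $(V,W)$ is a pair with $\chi(s)=4s^2$, $\varphi(v,w)=w$, $\omega(t,w)=w$ and $\alpha(v,w)=v$. By Theorem 3(c), the system is uniformly ISS over every ADT class, however small $\tau>0$ is.

In contrast, for $x=\cos y$ the state $G^n(\phi_c(n\theta,x,0))$ has norm $(Me^{-\theta})^n\|x\|$. By Proposition 2, every classical function requires $\theta\ge\ln M$.

This example also shows that a bound on the local number of impulses is needed even when $\theta^*=0$. Suppose that a family $\mathcal S$ lies in no ADT class. Then $N(t+1,t)$ is unbounded over $t\ge0$ and $T\in\mathcal S$. So for each $n$, some sequence in $\mathcal S$ has at least $n$ impulses in an interval $(t_0,t_0+M^{-2n}]$. If $x(t_0)=\cos y$, then after the $n$-th of these impulses the norm has grown by a factor of at least $e^{-1}M^n$.

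Consequently, this system is uniformly ISS over $\mathcal S$ if and only if $\mathcal S$ is contained in some ADT class.

## 5. Concluding remarks and open questions

For systems with a stabilizing flow, we have extended the nonlinear dwell-time theorem to Lyapunov functions that need neither be coercive nor control their own jumps. For regular rates, the cycle condition is tight up to the margin $\delta$.

Optimality refers throughout to the worst system with the given rates. A particular system may tolerate shorter dwell times, and functions that depend on time or on a timer, as in [1, 2, 11], may detect this.

Three questions are left open here:

1. What happens on the boundary, for instance at $\theta=\theta^*$?
2. What is the exact ADT threshold when a general $\alpha$ and a specific $\kappa$ in (3.4) are both prescribed?
3. Is there a corresponding theory for destabilizing flows and stabilizing jumps?
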